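# Efficient Structure Learning in Factored-state MDPs with Unknown State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn the structure of a factored-state MDP are normally told what the state variables are. We study learning without this information, on a single trajectory with no resets. The agent observes a vector in $\mathbb Z_m^n$, and the dynamics form a dynamic Bayesian network of degree $k$ only after an unknown invertible linear change of coordinates. For binary variables, we give an algorithm that is near-optimal on all but $\tilde O(n^{k+4})$ steps, without any assumption of reachability, mixing or identifiability. For fixed $m,k\ge2$, we prove that polynomial sample complexity is possible if and only if $m$ is a prime power. The optimal exponent of $n$ is then $(m-1)k+O(m)$. The positive result extends to two broad families of nonlinear encodings.

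## Introduction

A Markov decision process (MDP) with exponentially many states can be learned from polynomially much experience if its transitions form a dynamic Bayesian network (DBN) of small degree. Kearns & Koller (1999) proved this for a known network. Strehl, Diuk, & Littman (2007) showed that the network can be learned during exploration. With $n$ binary variables of at most $k$ parents each, their SLF-Rmax algorithm is near-optimal on all but $\tilde O(n^{2k+3})$ steps. Diuk, Li, & Leffler (2009) lowered this to $\tilde O(n^{k+3})$, and Rosenberg & Mansour (2021) obtained regret bounds.

All of these algorithms are given the state variables. But whether an MDP is factored depends on the coordinates used to describe it. The gaps between objects on a circular track may evolve independently while the sensors report absolute positions. In the observed coordinates, a component can depend on all the others and the noise can be correlated across components. Trying each linear coordinate system in turn is too expensive, since there are $2^{\Theta(n^2)}$ of them.

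Earlier work on unknown representations does not settle this problem. Misra et al. (2021) learn latent factored MDPs when each part of the observation is emitted by a single factor, under reachability and margin conditions. Amortila et al. (2024) show that most tractable classes of latent MDPs become intractable under general decoders. Independent component analysis over finite fields (Yeredor 2011) recovers linear coordinates from i.i.d. samples of nonuniform, nondegenerate sources. In our setting recovery can be impossible: an MDP that never moves is factored in every coordinate system. Analyses based on real rank (Sun et al. 2019) do not apply directly either, because parities span a real space of dimension $2^n$.

We make two contributions. We give what is, to our knowledge, the first polynomial guarantee for exploring an arbitrary bounded-degree DBN in unknown linear coordinates. We also determine exactly which moduli admit such a guarantee. The table shows the dependence on $n$ for fixed $k\ge2$.

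| Modulus | Lower bound | Upper bound |
|---|---|---|
| $m=2$ | $\tilde\Omega(n^k)$ | $\tilde O(n^{k+4})$ |
| $m$ a prime power | $\tilde\Omega(n^{(m-1)k})$ | $\tilde O(n^{(m-1)(k+1)+3})$ |
| $m$ with $r\ge2$ distinct prime factors | $\exp\Omega\big((\ln n/\ln\ln n)^r\big)$ | no polynomial bound exists |

For binary variables, our bound is within about a factor of $n$ of the one that Diuk, Li, & Leffler obtain with the variables given. Variables with seven, eight or nine values can be learned efficiently, while variables with six values cannot. Efficiency here refers to experience. Our learner and planner take exponential time.

The main obstacle is that a candidate model and the true model factor in different coordinates, so they cannot be compared variable by variable. We show that a suitable term of a determinant pairs up their variables, and that along this pairing their divergence splits exactly into nonnegative local terms. We then bound exploration by a rank argument in characteristic $p$.

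The next section defines the setting. We then solve an online prediction problem, combine the solution with Rmax, and apply the result under several modeling assumptions. The lower bounds come last.

## Background

We consider a finite MDP with $A$ actions, transition function $T$, and discount factor $\gamma<1$. Following Strehl, Diuk, & Littman (2007), the reward $R(x,a)\in[0,1]$ is known and the agent follows one trajectory $x_1,x_2,\ldots$ from an arbitrary state. Let $V^{\mathcal A_t}(x_t)$ be the algorithm's expected discounted return from step $t$, given the history. Step $t$ is an **$\epsilon$-mistake** if $V^{\mathcal A_t}(x_t)<V^*(x_t)-\epsilon$ (Kakade 2003).

Distances between distributions are in total variation. The notations $\tilde O$ and $\tilde\Omega$ hide factors that depend only on $m$ and $k$, and polylogarithmic factors, including powers of $\ln(1/\delta)$.

### Factored-state MDPs in Unknown Coordinates

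Let the state space be $\mathcal X=\mathbb Z_m^n$.

**Definition 1** *Let $\phi=(\phi_1,\ldots,\phi_n):\mathcal X\to\mathbb Z_m^n$ be a bijection. An MDP has* **degree $k$ in the coordinates $\phi$** *if*
$$T(x'|x,a)=\prod_{i=1}^n P_i(\phi_i(x')\mid x,a),$$
*where, for each $i$ and $a$, the distribution $P_i(\cdot|x,a)$ depends on at most $k$ of the values $\phi_1(x),\ldots,\phi_n(x)$.*

The agent knows $k$ and a family $\Phi$ of bijections containing $\phi$. It does not know $\phi$, the parent sets, or the probability tables. We suppose that there are $N$ known features $\psi_1,\ldots,\psi_N:\mathcal X\to\mathbb Z_m$ whose $\mathbb Z_m$-linear span $\mathcal V$ contains every coordinate of every member of $\Phi$.

Our analysis uses the following property of $\Phi$. It places no restriction on the dynamics.

**Assumption 1 (Alignment)** *For all $\phi,\phi'\in\Phi$ there are a permutation $\pi$ and units $c_i\in\mathbb Z_m$ such that, for each $i$, the difference $\phi'_{\pi(i)}-c_i\phi_i$ is a function of $(\phi_l)_{l\ne i}$.*

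### Different Coordinate Families

The **linear family** consists of all invertible maps $x\mapsto Wx$. It has $N=n$.

The **triangular family of degree $D$** consists of all maps with $\phi_i(x)=x_i+u_i(x_1,\ldots,x_{i-1})$, where each $u_i$ is a polynomial of degree at most $D$. It has $N\le(n+1)^D$. The inverses of these maps may have very high degree.

**Lemma 1** *The triangular family is aligned. If $m$ is a power of a prime $p$, so is the linear family.*

**Proof:** In the triangular case, $\phi'_i-\phi_i$ depends only on $x_1,\ldots,x_{i-1}$, which are determined by $\phi_1,\ldots,\phi_{i-1}$.

In the linear case, $\phi'=B\phi$ for an invertible matrix $B$. Its determinant is nonzero modulo $p$, so some term $\prod_iB_{\pi(i),i}$ is nonzero modulo $p$. Each $c_i=B_{\pi(i),i}$ is then a unit, and $\phi'_{\pi(i)}-c_i\phi_i=\sum_{l\ne i}B_{\pi(i),l}\phi_l$. □

## Coordinate-Free Structure-Learning Problem

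Fix an action and drop it from the notation. The following problem adapts the prediction problem of Strehl, Diuk, & Littman (2007), later developed into the KWIK model (Li et al. 2011). Since the factors are unknown, the learner must predict the whole next state.

**Definition 2** *A learner maintains, for every state $x$, a prediction $\hat T(\cdot|x)$ that is either a distribution or $\emptyset$. In round $t$, an adaptive adversary may choose a state $x_t$ whose prediction is $\emptyset$. The learner then receives a sample $x'_t\sim T(\cdot|x_t)$ and updates its predictions. The learner is* **admissible with complexity $\zeta(\epsilon,\delta)$** *if:*

1. *It never receives more than $\zeta(\epsilon,\delta)$ samples.*
2. *With probability at least $1-\delta$, every distribution $\hat T(\cdot|x)$ that it ever predicts is within $\epsilon$ of $T(\cdot|x)$.*

### Likelihood Algorithm

The algorithm keeps all models of nearly maximal likelihood, as in Liu et al. (2022). It has three parameters: a sample limit $\zeta$, a grid size $J$, and a threshold $\beta$.

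A *candidate* $\theta$ consists of a member of $\Phi$, a list of $k$ parents for each variable, and probability tables whose entries are positive multiples of $1/J$. Write $T_\theta$ for its transition function. A candidate *survives* if its log-likelihood on the samples so far is within $\beta$ of the largest.

If the distributions $T_\theta(\cdot|x)$ of the survivors are within $\epsilon/2$ of one another, the algorithm predicts one of them. Otherwise it predicts $\emptyset$. After $\zeta$ samples it predicts with an arbitrary survivor at every state.

Define
$$J=\lceil 2nm\zeta/\delta\rceil,\qquad K=n\,m^{1+N(k+1)}J^{m^{k+1}},\qquad \beta=2n\ln(4K/\delta),$$
$$\Lambda=4+2\ln J,\qquad d=(N+1)^{(m-1)(k+1)},$$
and let $\zeta$ be the least integer that is at least 3 and satisfies
$$\zeta>64\,\Lambda\, n\,m^kd\,\beta\ln\zeta\,/\,\epsilon^2. \tag{1}$$
The right side is polylogarithmic in $\zeta$, so this integer exists.

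**Theorem 1** *Let $m$ be a prime power, let $\Phi$ be aligned, and let $\epsilon,\delta\in(0,1)$. For transition functions of degree $k$ in coordinates from $\Phi$, the Likelihood Algorithm is admissible with*
$$\zeta(\epsilon,\delta)=\tilde O\big(n^2N^{(m-1)(k+1)+1}/\epsilon^2\big).$$

The proof uses two lemmas.

### Comparing Two Factorizations

Let $\phi$ and $P_i$ be the true coordinates and tables. A *component* is a tuple $\eta=(i,c,f_0,f_1,\ldots,f_k,g)$. Here $i$ is an index, $c$ is a unit, $g$ is a grid table with $k$ inputs, and $f_0,\ldots,f_k\in\mathcal V$, with $f_0$ a function of $(\phi_l)_{l\ne i}$. There are at most $K$ components.

For a transition $y=(x,x')$, set
$$\tilde P_{\eta,y}(v)=g\big(cv+f_0(x')\ \big|\ f_1(x),\ldots,f_k(x)\big).$$
This is a probability distribution over $v\in\mathbb Z_m$, because $c$ is a unit. Define
$$\lambda_\eta(y)=\ln\frac{P_i(\phi_i(x')|x)}{\tilde P_{\eta,y}(\phi_i(x'))},\qquad h_\eta(y)=1-\sum_v\sqrt{P_i(v|x)\,\tilde P_{\eta,y}(v)}\ \in[0,1].$$

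**Lemma 2** *(a) Every candidate $\theta$ has components $\eta_1(\theta),\ldots,\eta_n(\theta)$, with indices $1,\ldots,n$, such that*
$$\lambda_\theta(y):=\ln\frac{T(x'|x)}{T_\theta(x'|x)}=\sum_i\lambda_{\eta_i(\theta)}(y).$$
*(b) For every component $\eta$ and state $x$, if $x'\sim T(\cdot|x)$ then*
$$E\,e^{h_\eta-\lambda_\eta/2}\le1\qquad\text{and}\qquad E\lambda_\eta\le\Lambda\,Eh_\eta .$$

**Proof:** (a) Let $\theta$ have coordinates $\phi'$, and take $\pi$ and $c_i$ from Assumption 1. For index $i$, use the unit $c_i$, the function $f_0=\phi'_{\pi(i)}-c_i\phi_i$, and the parents and table of variable $\pi(i)$ in $\theta$. Then $\tilde P_{\eta,y}(\phi_i(x'))$ is the $\pi(i)$th factor of $T_\theta(x'|x)$. Each factor occurs exactly once.

(b) Condition on $(\phi_l(x'))_{l\neq i}$. This fixes $f_0(x')$, and hence $\tilde P_{\eta,y}$ and $h_\eta$. The value $\phi_i(x')$ still has distribution $P_i(\cdot|x)$. The conditional mean of $e^{-\lambda_\eta/2}$ is therefore $1-h_\eta\le e^{-h_\eta}$, which gives the first claim.

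The conditional mean of $\lambda_\eta$ is $\mathrm{KL}(P_i(\cdot|x)\,\|\,\tilde P_{\eta,y})$. For distributions with $P/\tilde P\le J$,
$$\mathrm{KL}(P\|\tilde P)\le(2+\ln J)\sum_v\Big(\sqrt{P(v)}-\sqrt{\tilde P(v)}\Big)^2$$
(Yang & Barron 1998). In our case the sum equals $2h_\eta$, which gives the second claim. □

The lemma is related to the fact, used by Yeredor (2011), that adding an independent variable cannot lower entropy. Its value here is that $h_\eta$ is local. It depends only on the true parents, the candidate's parents, and the single value $f_0(x')$. Strehl, Diuk, & Littman (2007) also consider true and candidate parents jointly. The value $f_0(x')$ accounts for the entire remaining effect of the change of coordinates.

### Counting New Situations

A *cell* is a set of transitions of the form
$$\{(x,x'):f_0(x')=v_0,\ f_1(x)=v_1,\ldots,f_k(x)=v_k\},\qquad f_0,\ldots,f_k\in\mathcal V.$$
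There are exponentially many cells, so counting visits to each one is of no use. We use the linear algebra method of Frankl & Wilson (1981) instead. For a single parity, this is the known bound on eluder dimension (Li et al. 2022).

If $q$ is a power of a prime $p$ and $u\ge0$ is an integer, Lucas' theorem gives
$$\binom{u}{q-1}\equiv\mathbf 1[u\equiv-1 \bmod q]\pmod p. \tag{2}$$

**Lemma 3** *Let $m$ be a power of a prime $p$. Suppose transitions $y_t$ and cells $C_t$ satisfy $y_t\in C_t$, and $y_s\notin C_t$ for all $s<t$. Then the sequence has length at most $d$.*

**Proof:** Represent elements of $\mathbb Z_m$ by $0,\ldots,m-1$. An equation $f(x)=v$ with $f\in\mathcal V$ can be written as $u\equiv-1\pmod m$, where $u=w_0+\sum_lw_l\psi_l(x)$ for nonnegative integers $w_l$. By (2), its indicator is congruent modulo $p$ to the coefficient of $Z^{m-1}$ in
$$(1+Z)^{u}=(1+Z)^{w_0}\prod_{l=1}^N\ \sum_{j\ge0}\binom{\psi_l(x)}{j}\big((1+Z)^{w_l}-1\big)^j .$$
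The $j$th term of each sum is divisible by $Z^j$. So the indicator is an $\mathbb F_p$-linear combination of the functions $\prod_l\binom{\psi_l(x)}{j_l}$ with $\sum_lj_l\le m-1$. There are at most $(N+1)^{m-1}$ such functions.

The indicator of a cell is a product of $k+1$ indicators of equations. All cell indicators thus lie in one $\mathbb F_p$-space of dimension at most $d$. The matrix $(\mathbf 1[y_s\in C_t])_{s,t}$ is triangular with unit diagonal, so the indicators of the $C_t$ are linearly independent. □

### Proof of Theorem 1

**Step 1: rounding.** Replace each true table entry $P$ by $(\lfloor(J-m)P\rfloor+1)/J$, and assign any leftover mass to one entry of its row. The resulting candidate $\theta^\circ$ satisfies $T_{\theta^\circ}\ge(1-m/J)^nT$. It is therefore within $nm/J\le\delta/(2\zeta)\le\epsilon/2$ of $T$ at every state.

At most $\zeta$ samples are drawn, so drawing them from $T_{\theta^\circ}$ changes the probability of any event by at most $\delta/2$. We may thus assume $T=T_{\theta^\circ}$. It suffices to show that, with probability $1-\delta/2$, the candidate $\theta^\circ$ always survives and fewer than $\zeta$ samples are drawn. Every prediction is then within $\epsilon/2$ of $T_{\theta^\circ}$, and within $\epsilon$ of the original transition function.

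**Step 2: survivors have small past loss.** Write $y_s=(x_s,x'_s)$ and $h_\theta=\sum_ih_{\eta_i(\theta)}$. By Lemma 2(b), the process $\exp\sum_{s<t}(h_\eta(y_s)-\lambda_\eta(y_s)/2)$ is a nonnegative supermartingale. Apply Ville's maximal inequality and a union bound over components. With probability $1-\delta/4$, every such exponent stays at most $\ln(4K/\delta)$. Summing over the components of a candidate gives
$$0\le\sum_{s<t}h_\theta(y_s)\le\frac12\sum_{s<t}\lambda_\theta(y_s)+\frac\beta2\qquad\text{for all }\theta,t.$$
No candidate's log-likelihood exceeds that of $\theta^\circ$ by more than $\beta$, so $\theta^\circ$ survives. Every survivor has $\sum_{s<t}\lambda_\theta(y_s)\le\beta$, and hence
$$\sum_{s<t}h_\theta(y_s)\le\beta. \tag{3}$$

**Step 3: each sample is likely to expose a survivor.** Since the prediction at $x_t$ is $\emptyset$, some survivor $\theta_t$ is more than $\epsilon/4$ from $T$ at $x_t$. Choose it before $x'_t$ is drawn. Pinsker's inequality and Lemma 2 give
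$$\epsilon^2/8\le E_t\lambda_{\theta_t}(y_t)\le\Lambda\,E_th_{\theta_t}(y_t),$$
where $E_t$ conditions on the past and on $x_t$. Any $Y\in[0,1]$ satisfies $Ee^{-Y}\le e^{-EY/2}$. Apply this to $Y=h_{\theta_t}(y_t)/n$ and use Ville's inequality. With probability $1-\delta/4$, if $\zeta$ samples are drawn then
$$\sum_{t\le\zeta}h_{\theta_t}(y_t)\ge\frac{\zeta\epsilon^2}{16\Lambda}-n\ln\frac4\delta. \tag{4}$$

**Step 4: the total exposed loss is small.** Fix an index $i$ and abbreviate $h_t=h_{\eta_i(\theta_t)}$. Fix also a level $\alpha\in(0,1]$ and a setting of the true parents of variable $i$. Let $I$ be the set of rounds $t$ in which $x_t$ has this setting and $h_t(y_t)\ge\alpha$.

For $t\in I$, let $C_t$ be the cell on which the functions $f_0,\ldots,f_k$ of $\eta_i(\theta_t)$ take the same values as at $y_t$. If $s\in I$ and $y_s\in C_t$, then $h_t(y_s)=h_t(y_t)\ge\alpha$. By (3), this happens for at most $\beta/\alpha$ rounds $s<t$.

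Color $I$ in increasing order, giving $t$ a color different from those of all these rounds. At most $\beta/\alpha+1\le2\beta/\alpha$ colors are needed. Each color class satisfies the hypothesis of Lemma 3, so $|I|\le2d\beta/\alpha$.

Sum over the $m^k$ parent settings and integrate over $\alpha\in[1/\zeta,1]$. Levels below $1/\zeta$ contribute at most 1, so
$$\sum_{t\le\zeta}h_t(y_t)\le1+2m^kd\beta\ln\zeta .$$
Summing over $i$ and comparing with (4) gives $\zeta\epsilon^2/(16\Lambda)\le4nm^kd\beta\ln\zeta$. This contradicts (1), so fewer than $\zeta$ samples are drawn.

Finally, $\beta=\tilde O(nN)$, and (1) gives the stated size of $\zeta$. □

## The Coordinate-Free Rmax Algorithm

We use the learner inside Rmax (Brafman & Tennenholtz 2002), in the same way as SLF-Rmax and KWIK-Rmax (Li et al. 2011). The agent acts greedily with respect to the solution of
$$Q(x,a)=\begin{cases}1/(1-\gamma)&\text{if }\hat T(\cdot|x,a)=\emptyset,\\ R(x,a)+\gamma\sum_{x'}\hat T(x'|x,a)\max_{a'}Q(x',a')&\text{otherwise.}\end{cases} \tag{5}$$

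**Algorithm 1: CF-Rmax**

1. For each action, start an admissible learner with accuracy $\epsilon_1=\epsilon(1-\gamma)^2/4$ and failure probability $\delta/(2A)$.
2. At the current state $x$, solve (5), take an action $a$ maximizing $Q(x,a)$, and observe $x'$.
3. If the prediction for $(x,a)$ was $\emptyset$, give $(x,x')$ to the learner for $a$. Return to step 2.

### Theoretical Analysis

The following reduction is standard. We include a proof because Definition 2 differs slightly from earlier definitions.

**Theorem 2** *Let $0<\epsilon<1/(1-\gamma)$ and $\zeta=\zeta(\epsilon_1,\delta/(2A))$. With probability at least $1-\delta$, the number of $\epsilon$-mistakes of CF-Rmax is*
$$O\left(\frac{A\zeta}{\epsilon(1-\gamma)^2}\ln\frac2\delta\right).$$

**Proof:** With probability $1-\delta/2$, all predictions are $\epsilon_1$-accurate. Consider a step $t$ at which they are.

For a stationary policy $\pi$, let $\hat V^\pi$ be its value in the model (5), in which a pair with prediction $\emptyset$ ends the process with payoff $1/(1-\gamma)$. Define $\bar V^\pi$ in the same way, but with the true transitions at the other pairs. Both values lie in $[0,1/(1-\gamma)]$. Subtracting their Bellman equations shows that they differ by at most $\epsilon_1/(1-\gamma)^2=\epsilon/4$. Since $\bar V^{\pi^*}\ge V^*$, the greedy policy $\pi$ has $\bar V^\pi\ge V^*-\epsilon/2$.

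Let $\tau_t\ge0$ be the number of steps until the agent next takes a pair with prediction $\emptyset$, and let $w_t=E[\gamma^{\tau_t}\mid\text{history}]$. The agent follows $\pi$ until then, so
$$V^{\mathcal A_t}(x_t)\ge V^*(x_t)-\epsilon/2-w_t/(1-\gamma).$$
A mistake therefore requires $w_t>\epsilon(1-\gamma)/2$. Call such steps *risky*.

There are at most $A\zeta$ samples, and each contributes at most $1/(1-\gamma)$ to $\sum_t\gamma^{\tau_t}$. From any stopping time onward, the expected number of risky steps is thus at most $\mu=2A\zeta/(\epsilon(1-\gamma)^2)$. By Markov's inequality, each further block of $\lceil2\mu\rceil$ risky steps occurs with conditional probability at most $1/2$. With probability $1-\delta/2$, fewer than $\lceil\log_2(2/\delta)\rceil$ blocks are completed. □

### CF-Rmax With Different Modeling Assumptions

Lemma 1 and Theorems 1 and 2 give our main upper bound.

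**Corollary 1** *Let $m$ be a prime power. On any MDP of degree $k$ in unknown linear coordinates, with probability at least $1-\delta$, the number of $\epsilon$-mistakes of CF-Rmax is*
$$\tilde O\left(\frac{A\,n^{(m-1)(k+1)+3}}{\epsilon^3(1-\gamma)^6}\right).$$
*For triangular coordinates of fixed degree $D$, the same bound holds with the exponent of $n$ replaced by $D(m-1)(k+1)+D+2$.*

When the variables are *real* linear functions of known features, alignment is unnecessary. The log-likelihood ratio is then a real polynomial of low degree in the features, and a standard potential argument applies.

**Theorem 3** *Let $\mathcal X$ be any set with $N$ known real features. Let $\Phi$ be a finite family of injective maps $\mathcal X\to\mathbb R^n$ whose coordinates are linear in the features and whose images contain $\{0,1\}^n$. Let $U$ bound $|\phi'_i(x)|$ whenever $\phi,\phi'\in\Phi$ and $\phi(x)\in\{0,1\}^n$. Suppose an MDP has state space $\phi^{-1}(\{0,1\}^n)$ for an unknown $\phi\in\Phi$, and has degree $k$ in these binary coordinates. There is a learner with which, with probability at least $1-\delta$, the number of $\epsilon$-mistakes of CF-Rmax is*
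$$\tilde O\left(\frac{A\,n^2N^{k+1}(n+\ln|\Phi|)\ln(2U)}{\epsilon^3(1-\gamma)^6}\right).$$

For example, the observation may be a binary vector multiplied by an unknown nonsingular integer matrix. Then $\ln|\Phi|$ and $\ln U$ are polynomial in $n$ and the bit length of the entries.

Alternatively, $\mathcal X$ may be the state space itself, with an arbitrary nonlinear embedding from which the variables can be read linearly. An $N$-dimensional space contains at most $2^N$ Boolean functions, so we may take $\Phi$ to be all such bijections, with $U=1$ and $|\Phi|\le2^{nN}$.

**Proof:** Say that a candidate *decodes* $x$ if its coordinates map $x$ into $\{0,1\}^n$. Set $T_\theta(x'|x)=0$ unless $\theta$ decodes both states. Run the Likelihood Algorithm with $m=2$ and $\beta=2\ln(4|\Theta|/\delta)$, where $\Theta$ is the set of candidates, and with $\zeta$ chosen below. At $x$, consult only the survivors that decode $x$, and predict arbitrarily if there are none. Plan over the finitely many points decoded by some candidate. The proof of Theorem 2 uses accuracy only at true states, so it still applies.

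As in Step 1, assume that the truth is a candidate. Put $\rho_\theta=\min(1,\lambda_\theta^2)$, allowing $\lambda_\theta=+\infty$. Since $\ln\cosh(\lambda/2)\ge\min(1,\lambda^2)/9$,
$$E\,e^{\rho_\theta/9-\lambda_\theta/2}\le E\,(1+e^{-\lambda_\theta})/2\le1 .$$
As in Step 2, with probability $1-\delta/4$ the truth always survives and all survivors satisfy $\sum_{s<t}\rho_\theta(y_s)\le9\beta$.

The distance from $T$ to $T_\theta$ at a decoded state is $E(1-e^{-\lambda_\theta})_+\le\sqrt{E\rho_\theta}$. As in Step 3, with probability $1-\delta/4$, drawing $\zeta$ samples implies
$$\sum_{t\le\zeta}\rho_{\theta_t}(y_t)\ge\zeta\epsilon^2/32-\ln(4/\delta). \tag{6}$$

We now bound the left side. The survivor $\theta_t$ decodes $x_t$ and both states of every earlier sample. If it fails to decode $x'_t$, one of its coordinates $f$ has $f^2-f$ nonzero at $x'_t$ and zero at all earlier $x'_s$. These quadratic polynomials in the features are linearly independent, so there are at most $(N+1)^2$ such rounds.

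Interpolate the logarithms of the tables multilinearly. This gives a function $F_t$ that equals $\lambda_{\theta_t}$ on every sampled transition decoded by $\theta_t$. All the $F_t$ lie in a real space of dimension at most $d_0=(N+1)^{k+1}$, and they are bounded by $B=2n(2U+1)^{k+1}\ln J$ on all sampled transitions. Finite values of $|\lambda_\theta|$ are at most $n\ln J$, so
$$\sum_{s<t}F_t(y_s)^2\le\beta_1:=9\beta(n\ln J)^2 .$$

Choose a column basis of maximal volume for the matrix $(F_t(y_s))_{t,s}$. By Cramer's rule, $F_t(y_s)=u_t^\top v_s$ for vectors in $\mathbb R^{d_0}$ with $\|u_t\|_\infty\le B$ and $\|v_s\|_\infty\le1$. Let $\Sigma_t=I/(d_0B^2)+\sum_{s<t}v_sv_s^\top$. By Cauchy–Schwarz,
$$F_t(y_t)^2\le(1+\beta_1)\,v_t^\top\Sigma_t^{-1}v_t .$$
The elliptical potential lemma (Abbasi-Yadkori, Pál, & Szepesvári 2011) gives
$$\sum_{t\le\zeta}\min(1,v_t^\top\Sigma_t^{-1}v_t)\le2\ln\frac{\det\Sigma_{\zeta+1}}{\det\Sigma_1}\le2d_0\ln(1+\zeta d_0B^2).$$

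The left side of (6) is thus at most $(N+1)^2+2d_0(1+\beta_1)\ln(1+\zeta d_0B^2)$. Choose the least $\zeta$ for which this contradicts (6). Since $\beta=\tilde O(n+\ln|\Phi|)$, Theorem 2 gives the result. □

## Lower Bounds

The prime-power condition and the factor $m-1$ in the exponent both came from algebraic steps in our proof. We now show that no algorithm can avoid them.

**Theorem 4** *Fix $m,k\ge2$, and let $r$ be the number of distinct primes dividing $m$. For each bound below and all large $n$, there is a discount factor with $1/(1-\gamma)$ polylogarithmic in $n$ for which the following holds. Every algorithm, on some deterministic two-action MDP of degree $k$ in linear coordinates, makes with probability at least $1/2$ a number of $\frac14$-mistakes that is*

*(a) $\tilde\Omega(n^{(m-1)k})$;*

*(b) $\exp\Omega\big((\ln n/\ln\ln n)^r\big)$, if $r\ge2$.*

*This holds even if the algorithm is given the graph of the DBN.*

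The construction is a combination lock. The DBN computes secret linear forms of the recent history, and the change of coordinates cancels every intermediate result from the observation.

A *pattern* $\sigma$ assigns bits to finitely many of the positions $1,2,\ldots$. Its indicator is the function that equals 1 on the bit strings that agree with it, and 0 elsewhere.

**Lemma 4** *Let $\mathcal C$ be a set of at least two patterns on positions $1,\ldots,L$. Suppose that for every $b\in\{0,1\}^L$ there are $k$ linear combinations over $\mathbb Z_m$ of their indicators whose only common zero in $\{0,1\}^L$ is $b$. Put $\ell=\lceil\log_2|\mathcal C|\rceil$, $H=L+\ell+1$ and $\gamma=1-1/(2H)$, and let $n>(H+2k)|\mathcal C|$. Then the conclusion of Theorem 4 holds with $\lfloor(2^L-1)/(32H^2)\rfloor$ mistakes.*

**Proof:** The actions are 0 and 1. For each $b\ne0$ we build an MDP with three kinds of variables. Unused variables stay at zero. The initial state is the one produced by taking $a_t=0$ at all times $t\le0$.

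*History variables.* For a pattern $\sigma$, let $v_\sigma(t)$ indicate that $a_{t-i}=\sigma(i)$ at all of its positions $i$. The *predecessor* of $\sigma$ is obtained by deleting position 1 and lowering the other positions by one. Given $a_t$, the value $v_\sigma(t+1)$ is either zero or a copy of the predecessor's variable at time $t$. So one parent suffices.

Write $\sigma+j$ for $\sigma$ with its positions raised by $j$. Include a variable for each $\sigma+\ell$ with $\sigma\in\mathcal C$, and for all of its iterated predecessors. This takes at most $H|\mathcal C|$ variables and includes every $\sigma+j$ with $0\le j\le\ell$.

*Sum variables.* Compute each of the $k$ combinations $\sum_\sigma u_\sigma v_\sigma$ by a binary tree of depth $\ell$, padding with zero coefficients. Nodes at height 1 take a weighted sum of two history variables. Higher nodes add their two children. This takes fewer than $2k|\mathcal C|$ variables. A node $z$ at height $j$ satisfies
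$$z(t)=\sum_{\sigma\text{ below }z}u_\sigma v_\sigma(t-j)=\sum_{\sigma\text{ below }z}u_\sigma v_{\sigma+j}(t). \tag{7}$$

*Output variable.* Its parents are the $k$ roots. It becomes 1 when they are all zero, and 0 otherwise. The reward is 1 when the output is 1, and 0 otherwise. So the reward at time $t$ indicates whether $Y_t=b$, where $Y_t=(a_{t-\ell-2},\ldots,a_{t-H})$.

The graph has degree at most $k$ and does not depend on $b$. The agent observes the history and output variables directly. In place of each sum variable $z$, it observes $z-\sum_{\sigma\text{ below }z}u_\sigma v_{\sigma+j}$. This linear map is triangular with unit diagonal, hence invertible. By (7), these observed coordinates are zero along every trajectory.

Until the first reward, the interaction therefore coincides with a *null* interaction in which the output is always zero. The null interaction does not depend on $b$.

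At every reachable state, the agent could enter $b$ and be rewarded $H$ steps later. Hence $V^*\ge\gamma^H\ge1/2$.

Now consider a null history at time $t$, and let $\tau_b=\min\{j\ge0:Y_{t+j}=b\}$. Call $b$ *live* if $E[\gamma^{\tau_b}\mid\text{history}]\ge(1-\gamma)/4$ in the null interaction. Since $\sum_b\gamma^{\tau_b}\le1/(1-\gamma)$, at most $16H^2$ strings are live at any time. During the first $\lfloor(2^L-1)/(32H^2)\rfloor$ steps, at most half of the nonzero strings are ever live. So some fixed $b\neq0$ is never live in this period with probability at least $1/2$.

On that event $Y_t\ne b$ throughout the period, so the event has the same probability in the MDP for $b$. At each of these steps,
$$V^{\mathcal A_t}(x_t)\le\frac{E[\gamma^{\tau_b}\mid\text{history}]}{1-\gamma}<\frac14\le V^*(x_t)-\frac14 . \qquad\square$$

**Proof of Theorem 4:** (a) Split the positions into $(m-1)k$ blocks of length $L_0$. Let $\mathcal C$ consist of the empty pattern and all complete assignments to a single block. Arrange the blocks in $k$ groups of $m-1$.

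For each group, take the number of its blocks that agree with $b$, minus $m-1$. This combination vanishes modulo $m$ exactly when all blocks of the group agree with $b$. The size condition of Lemma 4 allows $2^{L_0}=\Theta(n/\ln n)$, with $H=O(\ln n)$. Then $2^L=\tilde\Omega(n^{(m-1)k})$.

(b) We use the polynomial of Barrington, Beigel, & Rudich (1994), which also underlies the set systems of Grolmusz (2000). Let $p_1,\ldots,p_r$ be the primes dividing $m$, and let $q_l$ be the least power of $p_l$ exceeding $L^{1/r}$. Write $u$ for the Hamming distance from $y\in\{0,1\}^L$ to $b$, and set
$$f_b(y)=\sum_{l=1}^r\frac m{p_l}\left(1-\binom{u+q_l-1}{q_l-1}\right)\bmod m .$$
By (2), the $l$th term is 0 if $q_l$ divides $u$, and is $m/p_l$ otherwise. The elements $m/p_l$ have distinct prime orders, so the sum vanishes only when every term does. Since $\prod_lq_l>L\ge u$, this means $y=b$.

Each binomial coefficient is an integer-valued polynomial in $y$ of degree less than $mL^{1/r}$. By Möbius inversion, its multilinear expansion has integer coefficients. So we may take $\mathcal C$ to be the all-ones patterns on at most $mL^{1/r}$ positions, which gives $|\mathcal C|\le(L+1)^{mL^{1/r}}$. Take the other $k-1$ combinations to be zero.

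Choose $L=\lfloor(\ln n/(3mr\ln\ln n))^r\rfloor$. For large $n$ we have $|\mathcal C|\le\sqrt n$, and $H$ is polylogarithmic in $n$. Lemma 4 gives $2^{\Omega(L)}$ mistakes. □

Combining Corollary 1 with Theorem 4 gives the characterization.

**Corollary 2** *Fix $m,k\ge2$. MDPs of degree $k$ in unknown linear coordinates over $\mathbb Z_m$ admit a mistake bound polynomial in $n$, $A$, $1/\epsilon$, $1/\delta$ and $1/(1-\gamma)$ if and only if $m$ is a prime power. In that case, the best exponent of $n$ lies between $(m-1)k$ and $(m-1)k+m+2$.*

## Conclusion

An agent can exploit a factorization that it is not given and may be unable to identify. For binary variables in unknown linear coordinates, doing so costs little more experience than learning the graph alone. For larger alphabets, whether the cost is polynomial depends on the prime factorization of the modulus.

We have not determined the true growth rate for $m=6$, nor whether alignment can be dropped for general polynomial coordinates over finite fields. It also remains open which of these learners can be made computationally efficient.
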